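\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, cite}
\usepackage[a4paper, centering, scale=0.8]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pbox}{\mathcal P_{\mathrm{box}}}
\newcommand{\Pman}{\mathcal P_{\mathrm{man}}}
\newcommand{\Preg}{\mathcal P_{\mathrm{reg}}}
\newcommand{\Rone}{\mathcal R^{\mathrm{one}}}
\newcommand{\Rseq}{\mathcal R^{\mathrm{seq}}}

\title{Minimax Rates for Locally Private Regression\\ on Unknown Manifolds and Low-Dimensional Sets}
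\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine minimax rates for nonparametric regression under $\eps$-local differential privacy when the covariates lie on an unknown subset of $\R^D$ of intrinsic dimension $d<D$. The regression function has H\"older smoothness of any order $\alpha>0$, and $N=n\eps^2$ is the effective sample size. For arbitrary designs on sets of box-counting dimension $d$, the minimax squared error of one-round protocols has exact order $N^{-\alpha/(\alpha+d)}$ if $\alpha<d$, $N^{-1/2}(\log N)^{3/2}$ if $\alpha=d$, and $N^{-1/2}$ if $\alpha>d$. Sequential interaction gives no improvement when $\alpha\ne d$. For $\alpha<d$, not knowing the intrinsic dimension costs a one-round protocol exactly a factor $\log N$ in sample size. On an unknown smooth manifold with a design density bounded above and below, the saturation disappears and the minimax rate is $N^{-\alpha/(\alpha+d)}$ for every $\alpha$. Our manifold bounds do not depend on $D$, even through their constants. All upper bounds use public randomness and one bit per user. The main tool is a multiscale private least-squares criterion whose error is controlled by the coefficients of a high-order approximant on a privately pruned tree.
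\end{abstract}

{\textbf{MSC2020 subject classifications:} 62G08, 62C20, 68P27, 62R30.}

\section{Introduction}\label{sec:intro}

Estimating a function of many variables is feasible only when the data have additional structure. A standard form of structure is that the covariates, although recorded in $\R^D$, occupy a set of much smaller dimension $d$. Without privacy constraints, this set need not be known. Local polynomials, nearest neighbors and Gaussian kernel methods all adapt to it \cite{BL07,Kpo11,HS21}. Up to logarithms, an $\alpha$-smooth regression function can be learned from $n$ samples with squared error $n^{-2\alpha/(2\alpha+d)}$, for any design on a set of box-counting dimension $d$ \cite{HS21}.

In the local model of differential privacy \cite{KLNRS11,DJW18}, each user randomizes a record before releasing it, and the analyst never sees a covariate. In a one-round protocol, the randomization must moreover be fixed before anything is known about the support. Low-dimensional structure can lose its value in this model. For example, estimating a mean with a single nonzero coordinate requires a sample size that grows at least linearly in $D$ \cite{DJW18}. This leads to the question studied here. Does locally private regression adapt to an unknown intrinsic dimension, and what is its optimal rate?

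The work \cite{DJW18} shows that local privacy replaces $n$ by $N=n\eps^2$ and changes the exponent in density estimation, and \cite{BDKS20} extends this to Besov classes. For supervised learning, \cite{BB19} obtains minimax classification rates under a strong density assumption, which bounds the design density away from zero. The work \cite{BGW21} analyzes a private partitioning estimator of the regression function and derives a rate under the same assumption. The work \cite{GK22} dispenses with that assumption and supplies a minimax lower bound. These results concern smoothness $\alpha\le1$, and their exponents involve the ambient dimension.

Two further works relax one of these restrictions each. The classification rates in \cite{CGTW23} depend on an intrinsic dimension, for Lipschitz functions and designs whose continuous part lies in a subspace. The regression rates in \cite{CCV24} allow higher smoothness, for a uniform design on an interval. To our knowledge, the minimax rate was not known for an unknown curved or fractal support. For $\alpha>1$ and unrestricted designs, it was not known even on the cube.

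Our estimator writes a high-order approximant as a sum of polynomial corrections on dyadic cubes. The squared loss of this sum splits into one term per cube. The privacy noise in each term is multiplied by the corresponding correction, which is small at fine scales. A private pruning step keeps the expected number of cubes at the order dictated by $d$. Its threshold is only a constant multiple of the noise level, so no logarithm is lost in searching for the support.

Several ingredients have earlier origins. One-bit random-sign sketches and the pruning of prefix trees come from private frequency estimation \cite{BS15,BNST17}. Private least squares from noisy moments appears in \cite{STU17}. Multiscale expansions are used algorithmically in online regression \cite{GG15}, and a privacy budget is divided among dyadic levels in \cite{HVZ23}. Our reduction of the ambient dimension follows the theory of generic and random embeddings \cite{SYC91,BW09}. Our lower bounds start from the private Assouad method of \cite{DJW18}. To obtain their sharp logarithmic factors, we hide the support by a random automorphism of a tree.

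The paper makes the following contributions.
\begin{itemize}
\item For arbitrary designs on unknown sets of box-counting dimension $d<D$, Theorem~\ref{thm:box} shows that the minimax squared error of one-round protocols has exact order
\begin{equation}\label{eq:rate}
\Phi_N(\alpha,d):=\begin{cases}
N^{-\alpha/(\alpha+d)},&\alpha<d,\\
N^{-1/2}(\log N)^{3/2},&\alpha=d,\\
N^{-1/2},&\alpha>d.
\end{cases}
\end{equation}
For $\alpha\neq d$, this is also the minimax rate of sequentially interactive protocols, and the case $d=D$ is included.
\item Theorem~\ref{thm:adapt} gives a one-round protocol that uses neither $\alpha$ nor $d$ and has risk of order $(N/\log N)^{-\alpha/(\alpha+d)}$ for $\alpha<d$. The logarithm is necessary even when $\alpha$ is known.
\item On unknown smooth manifolds, Theorem~\ref{thm:manifold} attains \eqref{eq:rate} with a constant independent of $D$. If the design density is bounded above and below, it attains the minimax rate $N^{-\alpha/(\alpha+d)}$ for all $\alpha>0$. The density need not be continuous. Thus the strong density assumption does not affect the rate when $\alpha<d$, and it changes the exponent when $\alpha>d$.
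\end{itemize}

Section~\ref{sec:prelim} defines the privacy model and the statistical classes. Section~\ref{sec:tree} constructs the multiscale estimator. Sections~\ref{sec:box} and \ref{sec:manifold} treat box-counting dimension and manifolds, and Section~\ref{sec:conclusions} lists the remaining questions. Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. Constants $c,C>0$ may change from line to line, and they never depend on $n$ or $\eps$.

\subsection{Locally private protocols}

There are $n$ users holding i.i.d.\ pairs $(X_i,Y_i)\in\R^D\times[-1,1]$. The design $\mu$ is the law of $X$, and the target is $f(x)=\E[Y\mid X=x]$. Throughout, $0<\eps\le1$ and $N:=n\eps^2$.

A \emph{sequential protocol} draws a public random variable $U$ independently of the data. User $i$ then releases a message $Z_i$ in a standard Borel space, with conditional law $\mathsf P_i(\cdot\mid X_i,Y_i,U,Z_{<i})$. Privacy means that
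\[
\mathsf P_i(E\mid x,y,u,z_{<i})\le e^\eps\,\mathsf P_i(E\mid x',y',u,z_{<i})
\]
for all measurable $E$ and all values of the arguments. The protocol is \emph{one-round} if $\mathsf P_i$ does not depend on $Z_{<i}$, and \emph{one-bit} if $Z_i\in\{-1,1\}$. An estimator $\widehat f$ is a measurable function of $(U,Z_1,\ldots,Z_n)$. For a class $\mathcal P$ of laws, set
\[
\Rseq(\mathcal P):=\inf\sup_{P\in\mathcal P}\E\|\widehat f-f\|_\mu^2,
\]
where the infimum runs over sequential protocols and estimators. Restricting it to one-round protocols defines $\Rone(\mathcal P)\ge\Rseq(\mathcal P)$.

\subsection{Supports and function classes}

For $\alpha>0$, put $\ell:=\lceil\alpha\rceil-1$. A scalar or vector valued function $F$ on a convex domain has H\"older norm
\[
\|F\|_{C^\alpha}:=\max_{|a|\le\ell}\sup_x|\partial^aF(x)|+\max_{|a|=\ell}\sup_{x\ne x'}\frac{|\partial^aF(x)-\partial^aF(x')|}{|x-x'|^{\alpha-\ell}},
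\]
where $|a|$ is the order of the multi-index $a$. Let $\cD_j$ be the partition of $[0,1)^D$ into half-open dyadic cubes of side $2^{-j}$.

For real $0<d\le D$ and $A,L\ge1$, the class $\Pbox(\alpha,d,A,L)$ consists of the laws with the following two properties. First, $\mu$ is concentrated on a subset of $[0,1)^D$ that meets at most $A2^{jd}$ cubes of $\cD_j$ for every $j\ge0$. Second, $f=F$ holds $\mu$-almost surely for some $F$ with $\|F\|_{C^\alpha(\R^D)}\le L$. Nothing else is assumed about $\mu$.

For manifolds we use conditions that do not involve $D$. Let $d\geq1$ be an integer and let $\BB_r$ be the closed centered ball of radius $r$ in $\R^d$. Fix $K\ge1$ and
\[
\beta>\gamma:=\max\{\alpha,2\}.
\]
We consider sets $M\subset\R^D$ equipped with at most $K$ charts $\varphi_k:\BB_2\to M$ such that
\begin{enumerate}
\item[(M1)] $\|\varphi_k\|_{C^\beta}\le K$ and $|\varphi_k(u)-\varphi_k(u')|\ge|u-u'|/K$ for all $u,u'\in\BB_2$;
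\item[(M2)] for every $x\in M$ there is a $k$ with $x\in\varphi_k(\BB_1)$ and $\{x'\in M:|x'-x|\le1/K\}\subset\varphi_k(\BB_2)$.
\end{enumerate}
Every compact $C^\beta$ submanifold without boundary satisfies these conditions for some $K$. The class $\Pman$ consists of the laws for which $\mu$ is concentrated on such an $M$ and $f$ has a version with $\max_k\|f\circ\varphi_k\|_{C^\alpha}\le K$. The subclass $\Preg$ also requires $\mu$ to have a density with values in $[1/K,K]$ with respect to $d$-dimensional Hausdorff measure on $M$. The set $M$ and its charts are unknown to the users and to the analyst.

\section{High-order private least squares on dyadic trees}\label{sec:tree}

All our protocols use the following version of the sketch in \cite{BS15}. Its accuracy does not depend on the number of coordinates.

\begin{lemma}\label{lem:sketch}
Let $I$ be finite and let $v(x,y)\in\R^I$ satisfy $\|v(x,y)\|_1\le V$. Give each of $k$ users an independent public vector $\xi_i$, uniform on $\{-1,1\}^I$. With $t:=\tanh(\eps/2)$, let user $i$ release $Z_i\in\{-1,1\}$ with conditional mean $t\langle\xi_i,v(X_i,Y_i)\rangle/V$. This protocol is $\eps$-private. The estimator $\widehat v:=\frac{V}{tk}\sum_iZ_i\xi_i$ satisfies, for $u\in\R^I$, $s>0$ and $\sigma:=(k\eps^2)^{-1/2}$,
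\[
\E\langle u,\widehat v-\E v\rangle^2\le5V^2\sigma^2|u|^2,\qquad
\PP\bigl(|\langle u,\widehat v-\E v\rangle|>sV\sigma|u|\bigr)\le2e^{-cs^2},
\]
where $c>0$ is a numerical constant.
\end{lemma}

For $Q\in\cD_j$ with center $c_Q$, define the local monomials and their moments by
\[
\psi_Q(x):=\mathbf 1_Q(x)\bigl((2^j(x-c_Q))^a\bigr)_{|a|\le\ell},\quad
G_Q:=\E\,\psi_Q(X)\psi_Q(X)^\top,\quad b_Q:=\E\,Y\psi_Q(X).
\]
Fix a depth $J$ and positive integers $n_0,\ldots,n_J$ with $2\sum_jn_j\le n$. Put $\sigma_j:=(n_j\eps^2)^{-1/2}$. We assign two groups of $n_j$ users to level $j$, with all groups disjoint. The first group sketches $(\mathbf 1_Q(x))_{Q\in\cD_j}$ with $V=1$. This gives estimates $\widehat p_Q$ of the masses $p_Q:=\mu(Q)$. The second group sketches $(\psi_Q(x)\psi_Q(x)^\top,y\psi_Q(x))_{Q\in\cD_j}$. Only one cube contributes to this vector, so $V$ depends only on $D$ and $\ell$. This gives estimates $(\widehat G_Q,\widehat b_Q)$. If $\eta_Q$ is the Euclidean norm of their error, then $\E\eta_Q^2\le C\sigma_j^2$.

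The analyst first builds a tree $\cT$. It contains the root $[0,1)^D$. For $1\le j\le J$, it contains $Q\in\cD_j$ if and only if it contains the parent of $Q$ and
\[
\widehat p_Q\ge\tau\sigma_j,\qquad\tau:=5\cdot2^D.
\]
A constant fraction of the empty cubes may pass this test. However, an empty branch must pass an independent test at each level, and so it dies out quickly.

\begin{lemma}\label{lem:prune}
For every law in $\Pbox(\alpha,d,A,L)$ and $0\le j\le J$,
\[
\sum_{Q\in\cD_j}\PP(Q\in\cT)^{1/2}\le2A2^{jd},\qquad
\sum_{Q\in\cD_j}p_Q\,\PP(\widehat p_Q<\tau\sigma_j)\le2\tau A\sigma_j2^{jd}.
\]
\end{lemma}

For a family of coefficient vectors $\theta=(\theta_Q)_{Q\in\cT}$, set $g_\theta:=\sum_{Q\in\cT}\theta_Q^\top\psi_Q$. On a cube $Q$, the contribution of the strict ancestors of $Q$ is a polynomial of degree at most $\ell$. We write it as $s_Q(\theta)^\top\psi_Q$. Two dyadic cubes are either nested or disjoint, so expanding the square gives
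\begin{equation}\label{eq:loss}
\cL(\theta):=\|g_\theta-f\|_\mu^2-\|f\|_\mu^2
=\sum_{Q\in\cT}\theta_Q^\top\bigl[G_Q(\theta_Q+2s_Q(\theta))-2b_Q\bigr].
\end{equation}
Each cross term is assigned here to the smaller of its two cubes. Let $\widehat\cL(\theta)$ be the right-hand side with $(\widehat G_Q,\widehat b_Q)$ in place of $(G_Q,b_Q)$. Write $\cT_j:=\cT\cap\cD_j$ and
\[
r_j(\theta):=\max_{Q\in\cT_j}|\theta_Q|,\qquad
R(\theta):=1+\max_{j\le J}2^{j\alpha}r_j(\theta),\qquad
\rho:=2^{-2J\alpha}+\sum_{j=0}^J\sigma_j2^{j(d-\alpha)},
\]
with $r_j=0$ if $\cT_j$ is empty. Choose a measurable minimizer
\begin{equation}\label{eq:estimator}
\widehat\theta\in\arg\min_\theta\bigl\{\widehat\cL(\theta)+\rho R(\theta)^4\bigr\},
\end{equation}
which exists because the objective is continuous and coercive. The estimator $\widehat f$ is $g_{\widehat\theta}$ clipped to $[-1,1]$.

\begin{theorem}\label{thm:tree}
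There is a constant $C$ depending only on $\alpha$ and $D$ such that, for every law in $\Pbox(\alpha,d,A,L)$,
\[
\E\|\widehat f-f\|_\mu^2\le CA^2L^4\rho.
\]
\end{theorem}

The estimator uses neither $A$ nor $L$. This will matter in Section~\ref{sec:manifold}, where both are random.

\section{Application to supports of low box-counting dimension}\label{sec:box}

\subsection{Minimax rates}

Optimizing the group sizes in Theorem~\ref{thm:tree} gives the rate \eqref{eq:rate}. The next theorem shows that no one-round protocol does better.

\begin{theorem}\label{thm:box}
Let $\alpha>0$, $0<d<D$, $L\ge1$ and $A\ge A_0(d,D)$, and write $\mathcal P=\Pbox(\alpha,d,A,L)$. For all sufficiently large $N$,
\[
c\,\Phi_N(\alpha,d)\le\Rone(\mathcal P)\le C\,\Phi_N(\alpha,d),
\]
and a one-bit protocol attains the upper bound. Moreover,
\[
\Rseq(\mathcal P)\ge\begin{cases}c\,\Phi_N(\alpha,d),&\alpha\ne d,\\ cN^{-1/2}\log N,&\alpha=d.\end{cases}
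\]
For $\alpha\ne d$, all these bounds also hold when $d=D$. The constants and the threshold on $N$ depend only on $\alpha,d,D,A,L$.
\end{theorem}

\begin{remark}
In the non-private rate $n^{-2\alpha/(2\alpha+d)}$, more smoothness always helps. Under local privacy, $d$ is replaced by $2d$ as long as $\alpha<d$, and the exponent then stops improving. The reason can be read from $\rho$. Level $j$ contributes $\sigma_j2^{j(d-\alpha)}$, so fine scales dominate for $\alpha<d$ and coarse scales dominate for $\alpha>d$. The barrier $N^{-1/2}$ is a parametric effect of sparsely populated regions, also observed in private linear regression \cite{LSW24}. For $\alpha=d$, about $\log N$ levels contribute equally. A one-round protocol loses a further factor $\sqrt{\log N}$, because a user does not know which level matters at that user's location.
\end{remark}

\subsection{Unknown smoothness and dimension}

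The depth and the group sizes above depend on $\alpha$ and $d$. Suppose now that we know only $L$ and an interval $[\alpha_0,\alpha_1]\subset(0,\infty)$ containing $\alpha$. Take
\[
\ell=\lceil\alpha_1\rceil-1,\qquad J=\Bigl\lceil\frac{\log_2N}{2\alpha_0}\Bigr\rceil,\qquad n_j=\Bigl\lfloor\frac n{2(J+1)}\Bigr\rfloor.
\]
Then every $\sigma_j$ equals a common value $\sigma\asymp\sqrt{\log N/N}$. Replace \eqref{eq:estimator} by
\begin{equation}\label{eq:adaptive}
\widehat\theta\in\arg\min\Bigl\{\widehat\cL(\theta)+C_1\sigma\sum_{j=0}^J\bigl(|\cT_j|+\log N\bigr)r_j(\theta)\ :\ \sum_{j=0}^Jr_j(\theta)\le R_0\Bigr\},
\end{equation}
and clip as before. Here $R_0$ and then $C_1$ are chosen sufficiently large in terms of $\alpha_0,\alpha_1,D,L$.

\begin{theorem}\label{thm:adapt}
The following statements hold for all sufficiently large $N$.
\begin{enumerate}
\item[(i)] For every $\alpha\in[\alpha_0,\alpha_1]$, $0<d\le D$ and $A\ge1$, the estimator \eqref{eq:adaptive} satisfies
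\[
\sup_{\Pbox(\alpha,d,A,L)}\E\|\widehat f-f\|_\mu^2\le
\begin{cases}C(N/\log N)^{-\alpha/(\alpha+d)},&\alpha<d,\\ CN^{-1/2}(\log N)^{3/2},&\alpha\ge d.\end{cases}
\]
The constant is uniform for $d$ in compact subsets of $(\alpha,D]$.
\item[(ii)] Fix $0<\alpha<d_0<d_1<D$, $L\ge1$ and $A\ge A_0(d_0,d_1,D)$. There is $c>0$ such that every one-round protocol and every estimator satisfy
\[
\sup_{d\in[d_0,d_1]}\ (N/\log N)^{\alpha/(\alpha+d)}\sup_{\Pbox(\alpha,d,A,L)}\E\|\widehat f-f\|_\mu^2\ge c.
\]
\end{enumerate}
\end{theorem}

A logarithmic cost of adapting to smoothness in private density estimation is established in \cite{CCV25}. Part (ii) shows that the unknown dimension alone produces such a cost.

\section{Application to manifolds in arbitrary ambient dimension}\label{sec:manifold}

The constants in Section~\ref{sec:box} grow rapidly with $D$. On a smooth manifold, this dependence can be removed entirely.

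\subsection{Reduction to a bounded ambient dimension}

Let $\Gamma$ be a public $m\times D$ matrix with independent standard Gaussian entries. Define $\Pi:\R^D\to(0,1)^m$ by
\[
(\Pi x)_i:=\frac12+\frac1\pi\arctan\bigl((\Gamma x)_i\bigr).
\]
Its distortion on $M$ is
\[
\kappa:=1+\max_k\|\Pi\circ\varphi_k\|_{C^\gamma}+\sup_{x\ne x'\in M}\frac{|x-x'|}{|\Pi x-\Pi x'|}.
\]
We keep $m$ fixed as $N$ grows. The distortion is then large with a probability that does not tend to zero, so we control it through its moments.

\begin{proposition}\label{prop:projection}
Consider a law in $\Pman$.
\begin{enumerate}
\item[(i)] If $p\ge1$ and $m>6d+2p$, then $\E\kappa^p\le C$.
\item[(ii)] Given $\Gamma$ with $\kappa<\infty$, the law of $(\Pi X,Y)$ belongs to $\Pbox(\alpha,d,C\kappa^{p_0},C\kappa^{p_0})$ in ambient dimension $m$. The exponent $p_0$ depends only on $\alpha$ and $d$.
\end{enumerate}
The constants depend only on $\alpha,\beta,d,K,m$, and in (i) also on $p$.
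\end{proposition}

Since $p_0$ does not depend on $m$, we can choose $m$ so large that the bound of Theorem~\ref{thm:tree}, applied to the pairs $(\Pi X_i,Y_i)$, is integrable over $\Gamma$.

\subsection{Learning rates}

For regular designs, a single scale suffices. Let $j=\lceil\log_2N/(2\alpha+2d)\rceil$ and $h=2^{-j}$. All users sketch the level-$j$ moments of $(\Pi X,Y)$ in $[0,1)^m$. Given a query point $x$, put $z=\Pi x$. Let $\Omega$ be the union of the cube containing $z$ and its at most $3^m-1$ neighbors, and set
\[
\psi(z'):=\mathbf 1_\Omega(z')\bigl(((z'-z)/h)^a\bigr)_{|a|\le\ell},\quad
G:=h^{-d}\E\,\psi(\Pi X)\psi(\Pi X)^\top,\quad b:=h^{-d}\E\,Y\psi(\Pi X).
\]
On each cube $Q\subset\Omega$, the vector $\psi$ is a known bounded linear image of $\psi_Q$. The sketch therefore provides a symmetric estimate $\widehat G$ of $G$ and an estimate $\widehat b$ of $b$.

The matrix $G$ may be singular, because ambient monomials can be linearly dependent on a manifold. We therefore fit signed weights that approximately reproduce the monomials. Let $\Lambda:=\operatorname{diag}(h^{|a|})$, let $e_0$ be the coordinate vector of $a=0$, and define
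\begin{equation}\label{eq:weights}
\widehat w:=\arg\min_w\bigl\{|\Lambda(\widehat Gw-e_0)|^2+h^{2\alpha}|w|^2\bigr\}.
\end{equation}
The estimate $\widetilde f(x)$ is $\widehat w^\top\widehat b$ clipped to $[-1,1]$. No tangent space is estimated.

\begin{theorem}\label{thm:manifold}
Fix $q\ge2$. There is an integer $m=m(\alpha,d,q)$ such that the following statements hold for all sufficiently large $N$. The constants and the threshold on $N$ depend only on $\alpha,\beta,d,K,q$, and not on $D$.
\begin{enumerate}
\item[(i)] A one-round, one-bit protocol attains $\sup_{\Pman}\E\|\widehat f-f\|_\mu^2\le C\,\Phi_N(\alpha,d)$.
\item[(ii)] For every law in $\Preg$,
\[
\sup_{x\in M}\bigl(\E|\widetilde f(x)-f(x)|^q\bigr)^{2/q}\le CN^{-\alpha/(\alpha+d)}.
\]
In particular, $\Rone(\Preg)\le CN^{-\alpha/(\alpha+d)}$.
\item[(iii)] If $D>d$ and $K\ge K_0(d,\beta)$, then
\[
\Rseq(\Preg)\ge cN^{-\alpha/(\alpha+d)},\qquad
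\Rseq(\Pman)\ge c\max\{N^{-\alpha/(\alpha+d)},N^{-1/2}\}.
\]
These bounds hold even if $M$ and $\mu$ are known and $\mu$ has a bounded density.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $Y\in\{-1,1\}$ and that the margin condition $\mu(0<|f|\le t)\le Ct^s$ holds. The classifier $\operatorname{sgn}\widetilde f$ differs from the Bayes rule at $x$ only if $|\widetilde f(x)-f(x)|\ge|f(x)|$. Apply part (ii) with $q>1+s$, use Markov's inequality, and sum over dyadic ranges of $|f|$. The expected excess misclassification risk on $\Preg$ is then at most $CN^{-\alpha(1+s)/(2\alpha+2d)}$. This extends the upper bound of \cite{BB19} to every smoothness order and to unknown manifolds.
\end{remark}

\begin{remark}\label{rem:rough}
Smoothness of the support is also needed in part (ii). Let $\mu$ be the image of Lebesgue measure on $[0,1)^d$ under $u\mapsto(u,(\delta-|u-u_0|)_+)$, where $u_0$ is the center of the cube. This design has a density bounded above and below on a Lipschitz surface. The function $g(x)=cx_{d+1}$ has $\|g\|_{L_1(\mu)}\asymp\delta^{d+1}$ and $\|g\|_\mu^2\asymp\delta^{d+2}$. Lemma~\ref{lem:assouad} with $\delta^{d+1}\asymp N^{-1/2}$ gives the lower bound $cN^{-(d+2)/(2d+2)}$ for $f=\pm g$. This is of larger order than $N^{-\alpha/(\alpha+d)}$ when $\alpha>d+2$.
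\end{remark}

\section{Conclusions}\label{sec:conclusions}

Locally private regression adapts to an unknown low-dimensional support with one bit per user and no interaction. For one-round protocols on sets of box-counting dimension $d<D$, we obtained the minimax rate at every smoothness order. For $\alpha<d$, we also obtained the exact cost of not knowing $d$. On smooth manifolds with regular designs, the rate is the same as when the manifold is known, uniformly in the ambient dimension.

At the critical order $\alpha=d$, logarithmic gaps remain for sequential protocols and for arbitrary designs on smooth manifolds. Remark~\ref{rem:rough} raises the question of the minimax rate for regular designs on rough supports when $\alpha>d$. The optimal dependence on $D$ in Theorem~\ref{thm:box} and the regime $\eps>1$ are also left open.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:tree}}

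\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Both output probabilities lie in $[(1-t)/2,(1+t)/2]$, and $(1+t)/(1-t)=e^\eps$. This proves privacy. Since $\E\xi_i\xi_i^\top$ is the identity, $\E Z_i\xi_i=(t/V)\E v$, so $\widehat v$ is unbiased. Moreover, $|\langle u,Z_i\xi_i\rangle|=|\langle u,\xi_i\rangle|$. Thus $\langle u,Z_i\xi_i\rangle$ has second moment $|u|^2$ and sub-Gaussian norm at most $C|u|$. These variables are independent over $i$, and concavity gives $t\ge\eps\tanh(1/2)\ge\eps/\sqrt5$. The variance bound follows directly. The tail bound follows from centering and Hoeffding's inequality for sub-Gaussian variables \cite[Section 2.6]{Ver18}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
By Chebyshev's inequality, a cube of zero mass passes its test with probability at most $5/\tau^2\le4^{-(D+1)}$. Tests at different levels are independent. For $Q\in\cD_j$, let $i\le j$ be the largest level at which the cube containing $Q$ has positive mass. Then $\PP(Q\in\cT)\le4^{-(D+1)(j-i)}$. At most $A2^{id}2^{D(j-i)}$ cubes $Q$ have a given value of $i$. Hence
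\[
\sum_{Q\in\cD_j}\PP(Q\in\cT)^{1/2}\le\sum_{i=0}^jA2^{id}2^{-(j-i)}\le2A2^{jd}.
\]
The second sum in the lemma has at most $A2^{jd}$ nonzero terms. A term with $p_Q\le2\tau\sigma_j$ is at most $2\tau\sigma_j$. For any other term, Chebyshev's inequality gives the bound $p_Q\cdot20\sigma_j^2/p_Q^2\le10\sigma_j/\tau\le2\tau\sigma_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We first bound the error of the private criterion. If $Q\subset Q'$, the normalized coordinates of $Q'$ are affine functions of those of $Q$, with coefficients bounded by one. Therefore $|s_Q(\theta)|\le C\sum_jr_j(\theta)$. Put $\mathcal E_j:=\sum_{Q\in\cT_j}\eta_Q$. By \eqref{eq:loss}, for all $\theta$,
\begin{equation}\label{eq:deviation}
|\widehat\cL(\theta)-\cL(\theta)|\le C\Bigl(1+\sum_jr_j(\theta)\Bigr)\sum_jr_j(\theta)\,\mathcal E_j.
\end{equation}
Since $r_j(\theta)\le2^{-j\alpha}R(\theta)$, it follows that
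\begin{equation}\label{eq:W}
|\widehat\cL(\theta)-\cL(\theta)|\le WR(\theta)^2,\qquad W:=C\sum_j2^{-j\alpha}\mathcal E_j.
\end{equation}
The tree and the errors $\eta_Q$ come from disjoint groups, so they are independent. Minkowski's inequality and Lemma~\ref{lem:prune} give
\begin{equation}\label{eq:Wmoment}
(\E W^2)^{1/2}\le C\sum_j2^{-j\alpha}\sigma_j\sum_{Q\in\cD_j}\PP(Q\in\cT)^{1/2}\le CA\rho.
\end{equation}

We next construct an approximant. Let $F_Q$ be the Taylor polynomial of $F$ of degree $\lceil\alpha\rceil-1$ at $c_Q$. Then $|F-F_Q|\le CL2^{-j\alpha}$ on $Q\in\cD_j$. For $0\le k\le J$, define $\theta^k$ as follows. If $Q\in\cT$ has level at most $k$ and parent $Q^-$, set $(\theta_Q^k)^\top\psi_Q=F_Q-F_{Q^-}$ on $Q$, with $F_{Q^-}=0$ at the root. Set all other coefficients to zero. Equivalence of norms on polynomials gives
\begin{equation}\label{eq:coeff}
r_j(\theta^k)\le CL2^{-j\alpha}\mathbf 1_{\{j\le k\}}.
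\end{equation}
The sum defining $g_{\theta^k}(x)$ telescopes to $F_Q(x)$, where $Q$ is the smallest cube of $\cT$ of level at most $k$ containing $x$. If this level is $j-1<k$, then the level-$j$ cube containing $x$ failed its test. By Lemma~\ref{lem:prune},
\begin{equation}\label{eq:approx}
\E\|g_{\theta^k}-f\|_\mu^2\le CL^2\Bigl(2^{-2k\alpha}+A\sum_{j=1}^k\sigma_j2^{j(d-2\alpha)}\Bigr).
\end{equation}

Finally, write $R_*=R(\theta^J)\le CL$ and $\widehat R=R(\widehat\theta)$. By \eqref{eq:estimator} and \eqref{eq:W},
\[
\cL(\widehat\theta)-\cL(\theta^J)\le WR_*^2+\rho R_*^4+W\widehat R^2-\rho\widehat R^4\le2\rho R_*^4+\frac{W^2}{2\rho},
\]
where we used $Wx^2\le\rho x^4+W^2/(4\rho)$ twice. Take expectations and apply \eqref{eq:Wmoment} and \eqref{eq:approx}. This gives $\E\|g_{\widehat\theta}-f\|_\mu^2\le CA^2L^4\rho$. Clipping does not increase the error, because $|f|\le1$.
\end{proof}

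\subsection{Proofs for Section~\ref{sec:box}}

We prepare the lower bounds with two lemmas. The first is a form of the private Assouad method \cite{DJW18}.

Fix a user, together with the values of $U$ and of the earlier messages. Let $\lambda$ be the law of the message on a fixed reference input. On input $(x,y)$, the message has a density $\mathsf p(z\mid x,y)\in[e^{-\eps},e^\eps]$ with respect to $\lambda$. Define
\[
u_z(x):=\tfrac12\bigl(\mathsf p(z\mid x,1)-\mathsf p(z\mid x,-1)\bigr),\qquad\text{so that}\quad u_z(x)^2\le\sinh^2\eps\le1.4\,\eps^2.
\]
In a one-round protocol we write $\lambda_i$ and $u_{i,z}$ for user $i$. They depend on $U$ but not on the law of the data.

\begin{lemma}\label{lem:assouad}
Fix a design $\mu$ and finitely many functions $g_k$ with disjoint supports and $|g_k|\le1$. For a sign vector $v$, let $X\sim\mu$ and let $Y\in\{-1,1\}$ have regression function $f_v=\sum_kv_kg_k$. For every sequential protocol and every estimator,
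\[
\max_v\E_v\|\widehat f-f_v\|_\mu^2\ge\frac12\sum_k\|g_k\|_\mu^2\bigl(1-\sqrt{\Delta_k/2}\bigr),\qquad\Delta_k=16N\|g_k\|_{L_1(\mu)}^2.
\]
For a one-round protocol, the same bound holds with
\begin{equation}\label{eq:Delta}
\Delta_k=11\sum_{i=1}^n\E_U\int\Bigl(\int u_{i,z}\,g_k\,d\mu\Bigr)^2d\lambda_i(z).
\end{equation}
\end{lemma}

\begin{proof}
Condition on $U$ and on the earlier messages. The next message has a density with respect to $\lambda$ that is at least $e^{-1}$. Flipping $v_k$ changes this density by $\pm2\int u_zg_k\,d\mu$. The Kullback--Leibler divergence is bounded by the $\chi^2$ divergence, and hence by $4e\int(\int u_zg_k\,d\mu)^2d\lambda(z)$. By the chain rule, the divergence between the two laws of $(U,Z_1,\ldots,Z_n)$ is at most $\Delta_k$, for either definition.

Let $\widehat v_k$ be the sign for which $\widehat v_kg_k$ is closest to $\widehat f$ in $L_2(\mu)$ on the support of $g_k$. If $\widehat v_k\ne v_k$, the squared error on this support is at least $\|g_k\|_\mu^2$. For uniformly random $v$, Pinsker's inequality gives $\PP(\widehat v_k\ne v_k)\ge(1-\sqrt{\Delta_k/2})/2$. Summing over $k$ proves the claim.
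\end{proof}

\begin{lemma}\label{lem:blocks}
Fix $\alpha>0$ and $0<d_0\le d_1<D$. There are $\delta\in(0,1/2]$, an integer $j_0\geq1$ and $A_0\ge1$, depending only on $d_0,d_1,D$, and a constant $c>0$, with the following property. Let $\cJ$ be a nonempty finite set of positive multiples of $j_0$. For $d\in[d_0,d_1]$, $s>0$ and $\cJ'\subset\cJ$ satisfying
\begin{equation}\label{eq:mass}
s\sum_{j\in\cJ'}\delta^{-j(\alpha+d)}\le1,
\end{equation}
consider the inequality
\begin{equation}\label{eq:blocks}
\sup_{\Pbox(\alpha,d,A_0,1)}\E\|\widehat f-f\|_\mu^2\ge cs\sum_{j\in\cJ'}\delta^{j(\alpha-d)}.
\end{equation}
\begin{enumerate}
\item[(i)] If $s\le N^{-1/2}$, then \eqref{eq:blocks} holds for every sequential protocol and every estimator.
\item[(ii)] For every one-round protocol there is a set $\cJ_0\subset\cJ$ with $|\cJ_0|\ge|\cJ|/2$, not depending on $d$ or $s$, such that \eqref{eq:blocks} holds for every estimator whenever $\cJ'\subset\cJ_0$ and $s\le\sqrt{|\cJ|/N}$.
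\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A separated tree.} Put $\delta=2^{-k}$ and $B=2^{(k-1)D}$, with $k$ so large that $\delta^{-d_0}\ge4$ and $\delta^{-d_1}\le B/2$. Start from $[0,1)^D$. Divide each node of depth $i$ into dyadic cubes of side $\delta^{i+1}$, and take as its children the $B$ cubes whose grid indices are all even. Distinct nodes of depth $i$ are at distance at least $\delta^i$. Stop at depth $H=\max\cJ+1$, and identify each leaf with its lowest corner. Fix one path from the root to a leaf, called the spine.

\emph{The design.} Write $a=\delta^{-d}=B^\vartheta$, so that $4\le a\le B/2$. Choose $j_0$ with $j_0(1-\vartheta)\ge1$ for all $d\le d_1$. The integers $t_j=j-\lfloor\vartheta j\rfloor$, $j\in\cJ$, are then positive and distinct. For $j\in\cJ'$, choose a sibling of the spine node of depth $t_j$. Its descendants of depth $j$ are the \emph{cells of block $j$}. Their number $B^{\lfloor\vartheta j\rfloor}$ lies between $a^j/B$ and $a^j$, and different blocks are disjoint. Below each cell, select a full binary subtree down to depth $H$. Spread mass $s\delta^{-j\alpha}$ uniformly over its leaves. By \eqref{eq:mass}, the total mass is at most one. Placing the remaining mass on the spine leaf defines $\mu$.

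At depth $i\in[t_j,j]$, block $j$ occupies at most $a^jB^{i-j}\le a^i2^{i-j}$ nodes. At depth $i\ge j$, it occupies at most $a^j2^{i-j}\le a^i2^{j-i}$ nodes. Together with the spine, the support therefore meets at most $4a^i$ dyadic cubes of side $\delta^i$. The covering condition at all dyadic levels follows with $A_0=2B$.

\emph{The regression functions.} Let $Q$ be a cell of block $j$, with selected children $Q'$ and $Q''$. Define $g_Q=c_0\delta^{j\alpha}(\zeta_{Q'}-\zeta_{Q''})$. Here $\zeta_{Q'}$ is a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals one on $Q'$ and vanishes outside the $\delta^{j+1}/3$-neighborhood of $Q'$. All these bumps have disjoint supports, and each vanishes on the leaves outside its own cube.

By scaling, $\|g_Q\|_{C^\alpha}\le Cc_0$. Every signed sum of the $g_Q$ obeys the same bound up to a factor of two, because at most two summands have a nonzero derivative at a given pair of points. Fix $c_0\le1/14$ so small that these sums have norm at most one. We have
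\[
\|g_Q\|_{L_1(\mu)}=c_0s,\qquad
\sum_{Q\text{ in block }j}\|g_Q\|_\mu^2\ge\frac{c_0^2}{B}\,s\,\delta^{j(\alpha-d)}.
\]
If $s\le N^{-1/2}$, then $\Delta_Q\le16c_0^2\le1/2$ in Lemma~\ref{lem:assouad}. This proves (i).

\emph{Hiding the design.} Let $\pi$ be a uniformly random automorphism of the tree. It is generated by independent uniform permutations of the children, one at each node. Move the whole construction by $\pi$, placing the bumps on the image cubes. All the properties above are preserved.

For a function $u$ on the leaves, let $u_P$ be its average over the leaves below the node $P$. Put $\partial u(P)=u_P-u_{P^-}$, where $P^-$ is the parent of $P$. Let $e_i(u)$ be the average of $\partial u(P)^2$ over the nodes of depth $i$. Orthogonality of martingale differences gives $\sum_{i=1}^He_i(u)\le\|u\|_\infty^2$.

Fix a cell $Q$ of block $j$, and let $\nu=g_Q\mu$. The signed measure $\nu$ gives mass zero to every node of depth at most $j$. At depth $i>j$, it gives mass $\pm c_0s2^{j-i}$ to $2^{i-j}$ nodes and zero to the others. Telescoping along each path yields
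\[
\int u\circ\pi\,d\nu=\sum_PS_P,\qquad S_P:=\sum_{P'\text{ child of }P}\nu(P')\,\partial u(\pi P').
\]
The values of $\partial u$ sum to zero over each family of siblings. Hence $S_P$ has conditional mean zero given the permutations at all other nodes. Those permutations determine $S_{\widetilde P}$ for every $\widetilde P\ne P$ that is not deeper than $P$. The variables $S_P$ are therefore orthogonal. Each has at most two nonzero terms, and $\pi P'$ is uniform among the nodes of its depth. Consequently,
\begin{equation}\label{eq:hide}
\E_\pi\Bigl(\int u\circ\pi\,d\nu\Bigr)^2\le2c_0^2s^2\sum_{i=j+1}^H2^{j-i}e_i(u).
\end{equation}

For the given one-round protocol, define
\[
\overline e_i:=\sum_{l=1}^n\E_U\int e_i(u_{l,z})\,d\lambda_l(z),\qquad I_j:=\sum_{i=j+1}^H2^{j-i}\,\overline e_i.
\]
Then $\sum_{j\in\cJ}I_j\le\sum_i\overline e_i\le2N$. The set $\cJ_0=\{j\in\cJ:I_j\le4N/|\cJ|\}$ thus contains at least half of $\cJ$, and it does not depend on $d$ or $s$. Let $\Delta_Q(\pi)$ be the quantity \eqref{eq:Delta} for the moved construction. If $j\in\cJ_0$ and $s^2\le|\cJ|/N$, then \eqref{eq:hide} gives
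\[
\E_\pi\Delta_Q(\pi)\le22c_0^2s^2I_j\le88c_0^2\le\tfrac12.
\]
Apply Lemma~\ref{lem:assouad} for each $\pi$, average over $\pi$, and use Jensen's inequality. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
For the upper bound, let $0<d\le D$ and take
\[
J=\Bigl\lceil\frac{\log_2N}{2(\alpha+d)}\Bigr\rceil,\qquad
S=\sum_{j=0}^J2^{2j(d-\alpha)/3},\qquad
n_j=\Bigl\lfloor\frac{n\,2^{2j(d-\alpha)/3}}{2S}\Bigr\rfloor.
\]
The numbers being rounded down are at least $cN^{2/3}/\log N$. For large $N$, rounding therefore loses at most a factor of two, and
\begin{equation}\label{eq:rho}
\rho\le N^{-\alpha/(\alpha+d)}+2N^{-1/2}S^{3/2}\le C\,\Phi_N(\alpha,d).
\end{equation}
Indeed, $S^{3/2}$ has order $2^{J(d-\alpha)}$, $J^{3/2}$ and $1$ in the three cases of \eqref{eq:rate}. Theorem~\ref{thm:tree} now gives the upper bound.

For $d<D$, apply Lemma~\ref{lem:blocks} with $d_0=d_1=d$. If $\alpha<d$, take $s=N^{-1/2}$ and a single level, namely the largest multiple $j$ of $j_0$ with $s\delta^{-j(\alpha+d)}\le1$. Part (i) gives the bound $cs^{2\alpha/(\alpha+d)}$. If $\alpha>d$, the single level $j_0$ gives $cN^{-1/2}$.

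If $\alpha=d$, let $\cJ$ consist of the positive multiples $j$ of $j_0$ with $\delta^{-2jd}\le N^{1/4}$. Then $|\cJ|\asymp\log N$. For large $N$, condition \eqref{eq:mass} holds for all $\cJ'\subset\cJ$ and $s\le\sqrt{|\cJ|/N}$. Part (i) with $\cJ'=\cJ$ and $s=N^{-1/2}$ gives $cN^{-1/2}\log N$. Part (ii) with $\cJ'=\cJ_0$ and $s=\sqrt{|\cJ|/N}$ gives $cN^{-1/2}(\log N)^{3/2}$.

For $d=D$, we apply Lemma~\ref{lem:assouad} to two families. In the first, $\mu$ is uniform and $h=N^{-1/(2\alpha+2d)}$. Take at least $ch^{-d}$ disjoint smooth bumps of radius $h$ and height $c_0h^\alpha$. For small $c_0$, each has $\|g_k\|_{L_1(\mu)}\le1/(6\sqrt N)$ and $\|g_k\|_\mu^2\ge ch^{2\alpha+d}$. The risk is thus at least $ch^{2\alpha}$. In the second family, $\mu$ spreads mass $1/(6\sqrt N)$ uniformly over one half of the cube and the remaining mass uniformly over the other half. A single fixed bump in the first half gives risk at least $cN^{-1/2}$.
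\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
(i) Condition on $\cT$. The sum $\mathcal E_j$ is at most the $\ell_1$ norm of the sketch error on the $C|\cT_j|$ coordinates belonging to $\cT_j$. This norm is a maximum over $2^{C|\cT_j|}$ sign vectors. Lemma~\ref{lem:sketch} and a union bound show that, with probability at least $1-1/N$,
\[
\mathcal E_j\le C\sigma\sqrt{|\cT_j|}\sqrt{|\cT_j|+\log N}\le C\sigma(|\cT_j|+\log N),\qquad0\le j\le J.
\]
Let $\operatorname{pen}(\theta)$ be the penalty in \eqref{eq:adaptive}. By \eqref{eq:coeff}, we can choose $R_0$ so that every $\theta^k$ is feasible. By \eqref{eq:deviation}, we can then choose $C_1$ so that $|\widehat\cL-\cL|\le\operatorname{pen}$ on the feasible set, on the event above. On this event, $\cL(\widehat\theta)\le\cL(\theta^k)+2\operatorname{pen}(\theta^k)$. Off the event, the squared error after clipping is at most $4$.

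Lemma~\ref{lem:prune} gives $\E|\cT_j|\le2A2^{jd}$. Together with \eqref{eq:coeff} and \eqref{eq:approx}, this yields
\[
\E\|\widehat f-f\|_\mu^2\le C\Bigl(2^{-2k\alpha}+\sigma\sum_{j=0}^k2^{j(d-\alpha)}+\sigma\log N\Bigr),\qquad0\le k\le J.
\]
Take $k=\lceil\log_2(1/\sigma)/(\alpha+d)\rceil\le J$. The bound is at most $C\sigma^{2\alpha/(\alpha+d)}$ for $\alpha<d$, uniformly when $d-\alpha$ is bounded away from zero. It is at most $C\sigma\log N$ for $\alpha\ge d$.

(ii) Let $s_0=\sqrt{\log N/N}$ and use the constants of Lemma~\ref{lem:blocks}. Define $d(j)$ by $\delta^{j(\alpha+d(j))}=s_0$. Let $\cJ$ be the set of positive multiples $j$ of $j_0$ with $d(j)\in[d_0,d_1]$. Then $|\cJ|\ge c_1^2\log N$ for a constant $c_1\in(0,1]$. Given a one-round protocol, pick $j\in\cJ_0$. Apply Lemma~\ref{lem:blocks}(ii) with $d=d(j)$, $\cJ'=\{j\}$ and $s=c_1s_0$. Condition \eqref{eq:mass} holds, and the lower bound is $cs_0\delta^{j(\alpha-d)}=cs_0^{2\alpha/(\alpha+d)}$.
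\end{proof}

\subsection{Proofs for Section~\ref{sec:manifold}}

In this subsection, $x\preceq y$ means $x\le C\kappa^py$, where $C$ depends only on $\alpha,\beta,d,K,m$ and $p$ depends only on $\alpha$ and $d$. In particular, $p$ does not depend on $m$. We begin with local coordinates on the projected manifold.

\begin{lemma}\label{lem:chart}
Suppose that $\kappa<\infty$. There is a radius $r_0=c\kappa^{-3}$ with the following property. For each $x\in M$, with $z=\Pi x$, there are a matrix $T\in\R^{d\times m}$ with orthonormal rows and a map $\chi:\BB_{r_0}\to M$ such that
\begin{enumerate}
\item[(a)] $\chi(0)=x$ and $T(\Pi\chi(t)-z)=t$;
\item[(b)] every $x'\in M$ with $|\Pi x'-z|\le r_0$ equals $\chi(T(\Pi x'-z))$;
\item[(c)] $\|\Pi\circ\chi\|_{C^\gamma}+\|f\circ\chi\|_{C^\alpha}\preceq1$ and $|t-t'|\preceq|\chi(t)-\chi(t')|\preceq|t-t'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=\varphi_k(u_0)$ as in (M2), and let $\omega=\Pi\circ\varphi_k$. Then $|\omega(u)-\omega(u')|\ge|u-u'|/(K\kappa)$. Hence the Jacobian matrix $\omega'(u_0)$ has least singular value at least $1/(K\kappa)$. Let the rows of $T$ be an orthonormal basis of its range, and put $\Theta(u)=T(\omega(u)-z)$.

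The derivative $\Theta'$ is $C\kappa$-Lipschitz, because $\gamma\ge2$. Thus $\|\Theta'(u)-\Theta'(u_0)\|\le1/(2K\kappa)$ on a ball of radius $r_1=c_1\kappa^{-2}\leq1$ around $u_0$. By the contraction proof of the inverse function theorem, $\Theta$ is injective on this ball and its image contains $\BB_{r_1/(4K\kappa)}$. Its inverse is $2K\kappa$-Lipschitz. Set $r_0=r_1/(4K\kappa)$ and $\chi=\varphi_k\circ\Theta^{-1}$, which gives (a).

Differentiating $(\Theta^{-1})'=(\Theta'\circ\Theta^{-1})^{-1}$ repeatedly bounds $\|\Theta^{-1}\|_{C^\gamma}$ by a polynomial in $\kappa$ whose degree depends only on $\gamma$. The chain rule, (M1) and the Lipschitz bound on $\Theta$ now give (c).

If $|\Pi x'-z|\le r_0$, then $|x'-x|\le\kappa r_0\le1/K$. By (M2) and (M1), $x'=\varphi_k(u)$ with $|u-u_0|\le K\kappa r_0<r_1$. Therefore $u=\Theta^{-1}(T(\Pi x'-z))$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:projection}]
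(i) For fixed $w\in\R^D$, the vector $\Gamma w$ has law $\mathcal N(0,|w|^2I_m)$. This is the only distributional fact that we use, so no constant depends on $D$.

We first show that $\kappa_1:=1+\max_k\|\Gamma\varphi_k\|_{C^\gamma}$ has bounded moments of all orders. Let $w=\partial^a\varphi_k$ with $|a|\le\lfloor\gamma\rfloor$. This map is bounded and H\"older continuous with exponent $\lambda=\min\{1,\beta-\lfloor\gamma\rfloor\}$. Choose $s$ with $\gamma-\lfloor\gamma\rfloor<s<\lambda$. For every $r\ge1$,
\[
\E\int_{\BB_2}|\Gamma w(u)|^r\,du+\E\int_{\BB_2}\int_{\BB_2}\frac{|\Gamma w(u)-\Gamma w(u')|^r}{|u-u'|^{d+sr}}\,du\,du'\le C_r.
\]
On a ball, $W^{s,r}$ embeds continuously in $C^{s-d/r}$ when $sr>d$ \cite[Theorem 8.2]{DPV12}. Taking $r$ large proves the claim about $\kappa_1$.

Next let $\kappa_2:=\sup_{x\ne x'\in M}|x-x'|/|\Gamma(x-x')|$. If $|x-x'|>1/K$, write $x-x'=\varphi_k(u)-\varphi_{k'}(u')$. Otherwise both points lie in one chart, and $x-x'$ is a multiple of
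\[
\int_0^1\varphi_k'(u+t(u'-u))\,e\,dt,\qquad e=\frac{u'-u}{|u'-u|}.
\]
Regard both expressions as functions of $\vartheta=(u,u',e)\in\BB_2\times\BB_2\times\BB_1$. Every difference $x-x'$ is then a multiple of a vector $w(\vartheta)$ with $1/K\le|w(\vartheta)|\le C$, where $w$ is one of at most $2K^2$ maps. Each map $\Gamma w$ is $C\kappa_1$-Lipschitz.

For $0<t<1$, take a $t^2$-net of $\{\vartheta:|w(\vartheta)|\ge1/K\}$ consisting of at most $Ct^{-6d}$ points of this set. If $\kappa_2>1/t$ and $\kappa_1\le1/t$, then $|\Gamma w(\vartheta)|\le Ct$ for some map and some net point. For a fixed net point, this has probability at most $Ct^m$. Hence
\[
\PP(\kappa_2>1/t)\le Ct^{m-6d}+\PP(\kappa_1>1/t)\le Ct^{m-6d},
\]
and $\E\kappa_2^{2p}\le C$ when $m>6d+2p$.

The derivatives of $\arctan$ are bounded, and its first derivative is at least $(1+\kappa_1^2)^{-1}$ on $[-\kappa_1,\kappa_1]$. Thus $\kappa\le C\kappa_1^{\lceil\gamma\rceil}+C\kappa_1^2\kappa_2$. The Cauchy--Schwarz inequality proves (i).

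(ii) The set $\Pi M$ is covered by at most $K$ images of $\BB_1$ under $C\kappa$-Lipschitz maps. It therefore meets at most $C\kappa^d2^{jd}$ dyadic cubes of side $2^{-j}$.

Choose a maximal $r_0/4$-separated set $\{z_i\}\subset\Pi M$, with $T_i$ and $\chi_i$ from Lemma~\ref{lem:chart}. Let $\zeta_i$ be a rescaled smooth bump that equals one within distance $r_0/4$ of $z_i$ and vanishes beyond distance $r_0/2$. The number of overlapping supports is bounded in terms of $m$. Define
\[
F(z):=\sum_i\zeta_i(z)\prod_{k<i}(1-\zeta_k(z))\;(f\circ\chi_i)(T_i(z-z_i)).
\]
The weights sum to one on $\Pi M$, so $F\circ\Pi=f$ on $M$ by Lemma~\ref{lem:chart}(b). The weights have $C^\alpha$ norm at most $Cr_0^{-\alpha}$, so $\|F\|_{C^\alpha(\R^m)}\preceq1$ by Lemma~\ref{lem:chart}(c). Finally, $\E[Y\mid\Pi X]=F(\Pi X)$ for the given $\Gamma$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
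(i) Apply the protocol of Theorem~\ref{thm:box} to $(\Pi X_i,Y_i)$, with sign vectors independent of $\Gamma$. By Theorem~\ref{thm:tree}, \eqref{eq:rho} and Proposition~\ref{prop:projection}(ii), its conditional risk given $\Gamma$ is at most $C\kappa^{6p_0}\Phi_N(\alpha,d)$. Take $m>6d+12p_0$ and integrate using Proposition~\ref{prop:projection}(i).

(ii) Fix $x\in M$ and condition on $\Gamma$. Let $\eta$ be the Euclidean norm of $(\widehat G-G,\widehat b-b)$. Since $h^{-d}N^{-1/2}\le Ch^\alpha$, Lemma~\ref{lem:sketch} bounds every conditional moment of $\eta/h^\alpha$ by a constant. We claim that
\begin{equation}\label{eq:pointwise}
|\widetilde f(x)-f(x)|\preceq h^\alpha(1+\eta/h^\alpha)^2.
\end{equation}
If $2\sqrt m\,h>r_0$, then $1\preceq h^\alpha$, and the claim follows from clipping. Assume therefore that $2\sqrt m\,h\le r_0$. Then $\Omega$ lies within distance $r_0$ of $z$.

We first construct comparison weights. By Lemma~\ref{lem:chart}(b), the set $M_\Omega:=\{x'\in M:\Pi x'\in\Omega\}$ is contained in $\chi(\BB_{2\sqrt mh})$. By part (c) and the upper bound on the density,
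\begin{equation}\label{eq:localmass}
\mu(M_\Omega)\preceq h^d.
\end{equation}
The set $\Omega$ contains all points of $[0,1)^m$ within distance $h$ of $z$. Hence $M_\Omega\supset\chi(\BB_{r_2h})$ for some $r_2\le1$ with $1/r_2\preceq1$. Put $t(x')=T(\Pi x'-z)$. By parts (a) and (c) and the lower bound on the density, every Borel set $E\subset\BB_{r_2h}$ satisfies
\[
\operatorname{Leb}(E)\preceq\mu\{x'\in M_\Omega:t(x')\in E\}.
\]

Let $\phi$ be the vector of monomials of degree at most $\ell$ in $d$ variables, and define
\[
\Sigma:=h^{-d}\int_{M_\Omega}\phi(t(x')/h)\,\phi(t(x')/h)^\top\,d\mu(x').
\]
For a unit vector $v$, we have $\int_{\BB_{r_2}}(v^\top\phi)^2\ge cr_2^{d+2\ell}$. Thus $\Sigma$ is invertible and $\|\Sigma^{-1}\|\preceq1$. The function $k(x'):=\phi(0)^\top\Sigma^{-1}\phi(t(x')/h)$ is a polynomial of degree at most $\ell$ in $(\Pi x'-z)/h$. Therefore $k=w^\top\psi\circ\Pi$ on $M_\Omega$ for a vector $w$ with $|w|\preceq1$. By construction,
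\[
h^{-d}\int_{M_\Omega}k(x')P(t(x'))\,d\mu(x')=P(0)
\]
for every polynomial $P$ of degree at most $\ell$.

Let $g_a(x')=(\Pi x'-z)^a$ with $|a|\le\ell$. Then $\|g_a\circ\chi\|_{C^\alpha}\preceq1$. Apply the last identity to the Taylor polynomial of $g_a\circ\chi$ at zero, and bound the remainder using \eqref{eq:localmass}. This gives
\[
\Bigl|h^{-d}\int_{M_\Omega}k\,g_a\,d\mu-g_a(x)\Bigr|\preceq h^\alpha.
\]
The expression inside the absolute value is the coordinate $a$ of $\Lambda(Gw-e_0)$. It follows that $|\Lambda(\widehat Gw-e_0)|\preceq h^\alpha+\eta$. Comparing $\widehat w$ with $w$ in \eqref{eq:weights} yields
\begin{equation}\label{eq:what}
|\Lambda(\widehat G\widehat w-e_0)|+h^\alpha|\widehat w|\preceq h^\alpha+\eta.
\end{equation}

Now let $F$ be the extension constructed in Proposition~\ref{prop:projection}(ii), and put $v=(\partial^aF(z)/a!)_{|a|\le\ell}$. Then $|v|\preceq1$ and $v^\top\Lambda e_0=f(x)$. Taylor's formula and \eqref{eq:localmass} give $|b-G\Lambda v|\preceq h^\alpha$. Hence $|\widehat b-\widehat G\Lambda v|\preceq h^\alpha+\eta$. Since $\widehat G$ is symmetric,
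\[
\widehat w^\top\widehat b-f(x)=v^\top\Lambda(\widehat G\widehat w-e_0)+\widehat w^\top(\widehat b-\widehat G\Lambda v).
\]
Together with \eqref{eq:what}, this proves \eqref{eq:pointwise}. Raising \eqref{eq:pointwise} to the power $q$ gives $\E|\widetilde f(x)-f(x)|^q\le Ch^{\alpha q}\,\E\kappa^{pq}$, where $p$ depends only on $\alpha$ and $d$. Taking also $m>6d+2pq$ completes the proof of (ii).

(iii) Let $M$ be the unit sphere of $\R^{d+1}\subset\R^D$, with a fixed smooth atlas. For $K\ge K_0(d,\beta)$, it satisfies (M1) and (M2), and its uniform distribution is a regular design. Use the two families at the end of the proof of Theorem~\ref{thm:box}, with smooth bumps on $\R^{d+1}$ centered on the sphere and with hemispheres in place of half cubes. A cap of radius $h$ has volume of order $h^d$, so the estimates are unchanged. The first family lies in $\Preg\subset\Pman$ and gives $cN^{-\alpha/(\alpha+d)}$. The second lies in $\Pman$ and gives $cN^{-1/2}$. Within each family, $\mu$ is fixed and has a bounded density, and no constant depends on $D$.
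\end{proof}

\end{document}
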